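# On the Exactness of Weighted Level Sums of Convex Functions on Banach Spaces

Claude

*Autonomous unpublished manuscript*

We dilate one term of the level sum of two convex proper l.s.c. functions by a factor $r>0$, and determine the possible sets of factors for which the sum is l.s.c. and exact. On a nonzero separable Banach space, they are $\emptyset$ and $(0,\infty)$ in finite dimension, precisely the coanalytic sets if the space is infinite dimensional and quasi-reflexive, and precisely the $\mathbf\Pi^1_2$ sets otherwise.

## 1. Introduction

Let $X$ be a real Banach space and let $\Gamma_0(X)$ be the set of convex proper lower semicontinuous (l.s.c.) functions on $X$. To $\varphi,\psi\in\Gamma_0(X)$, a weight $r>0$ and a point $z\in X$ we attach the problem

$$(\mathcal P_{r,z})\qquad \text{minimize}\quad \varphi(u)\vee\psi(x)\quad\text{subject to}\quad u+rx=z,$$

where $\vee$ stands for the maximum. As a function of $z$, its value $m_r(z)$ is the level sum ([14], [17], [19]) of $\varphi$ and of the dilated function $\psi_r=\psi(\cdot/r)$:

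$$m_r=\varphi\underset{t}{+}\psi_r,\qquad \{m_r<a\}=\{\varphi<a\}+r\{\psi<a\}.$$

Dilation is thus the scalar multiplication that goes with level addition. In the Hopf–Lax formula of Barron, Jensen and Liu [2], $r$ is the time. We say that $m_r$ is *exact* if $(\mathcal P_{r,z})$ has a solution for every $z$. Starting from the Attouch–Brézis theorem [1], Traoré and Volle obtained the following criterion, quoted here in its reflexive form.

**Theorem 1.1.** ([19], Theorem 4.3 and Remark 4.4). *Let $X$ be reflexive and $\varphi,\psi\in\Gamma_0(X)$. Assume that*

$$\operatorname{cone}(\operatorname{dom}\varphi^*)-\operatorname{cone}(\operatorname{dom}\psi^*)\quad\text{is a closed linear subspace of } X^*. \tag{1}$$

*Then $\varphi\underset{t}{+}\psi$ belongs to $\Gamma_0(X)$ and is exact.*

Unlike the Attouch–Brézis condition, (1) is unaffected when $\psi$ is replaced by $\psi_r$. Is the conclusion equally insensitive to the weight? If it is not, what can the set

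$$E(\varphi,\psi)=\{r>0:\ m_r\in\Gamma_0(X)\text{ and } m_r\text{ is exact}\}$$

be? For the indicator functions of two nonvoid closed convex sets $C,D$, this set is

$$E(C,D)=\{r>0:\ C+rD\text{ is closed}\}.$$

To state the answer we need some terminology (see [10]). In Polish spaces, *analytic* sets are the projections of Borel sets, and *coanalytic* sets are their complements. The $\mathbf\Sigma^1_2$ sets are the projections of coanalytic sets, and the $\mathbf\Pi^1_2$ sets are their complements. Borel, coanalytic and $\mathbf\Pi^1_2$ subsets of $(0,\infty)$ form three strictly increasing classes. The space $X$ is *quasi-reflexive* if $\dim X^{**}/X<\infty$; this includes the reflexive spaces.

**Theorem 1.2.** *Let $X\ne\{0\}$ be a separable Banach space. The sets $E(\varphi,\psi)$, for $\varphi,\psi\in\Gamma_0(X)$, are exactly:*

(a) *$\emptyset$ and $(0,\infty)$, if $X$ is finite dimensional;*

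(b) *the coanalytic subsets of $(0,\infty)$, if $X$ is infinite dimensional and quasi-reflexive;*

(c) *the $\mathbf\Pi^1_2$ subsets of $(0,\infty)$, if $X$ is not quasi-reflexive.*

*In (b) and (c), each set is obtained with two continuous seminorms, and also with the indicator functions of their closed unit balls.*

In $\mathbb R^n$, then, the weight never matters, with no qualification condition at all. In $\ell_2$ there are closed convex sets for which $C+rD$ is closed exactly when $r$ is rational. Although (b) and (c) concern the existence of minimizers, the line between them is not drawn by reflexivity: James's space behaves like $\ell_2$.

Work subsequent to [19] has treated a fixed pair of functions or sets. See [7], [4] for the conjugate of a maximum, [5] for closedness conditions on sums of epigraphs, and [13], [16] for finite dimensional closedness criteria and qualification-free formulas. That a coupling constant can matter in infinite dimension is familiar from the self-adjointness threshold of the inverse square potential [18]. We have not found the question above in the literature. The closest results in spirit are those of Kaufman [9] and Kurka [11], who construct norms on nonreflexive separable spaces whose norm attaining functionals form a non-Borel set. Our coding of analytic sets in Section 5 follows that tradition.

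Sections 2 and 3 contain the restrictions on $E(\varphi,\psi)$, Sections 4 and 5 the constructions, and Section 6 the applications. We write $B_X$ for the closed unit ball of $X$, $\sigma_C$ for the support function of $C$, $c_{00}$ for the finitely supported sequences, and $\mathbb N=\{1,2,\dots\}$. The following notion is used throughout. If $U,V$ are subsets of a linear space and $Z$ is a linear subspace, the sum $U+V$ *splits in* $Z$ when

$$(U+V)\cap Z=(U\cap Z)+(V\cap Z).$$

## 2. Level Sets and the Finite Dimensional Case

For $a\in[-\infty,\infty)$ put $C_a=\{\varphi\le a\}$ and $D_a=\{\psi\le a\}$, so that $C_{-\infty}=D_{-\infty}=\emptyset$. With $b$ ranging over real numbers, let

$$M(r,a)=\bigcap_{b>a}\overline{C_b+rD_b}.$$

**Lemma 2.1.** *One has $r\in E(\varphi,\psi)$ if and only if*

$$M(r,a)\subset C_a+rD_a\quad\text{for every } a\in[-\infty,\infty). \tag{2}$$

**Proof.** Since $\{m_r<b\}\subset C_b+rD_b\subset\{m_r\le b\}$, we have $M(r,a)=\{\overline m_r\le a\}$, where $\overline m_r$ is the l.s.c. hull of $m_r$. So (2) is necessary. Conversely, assume (2) and let $a=\overline m_r(z)<\infty$. Then $z\in C_a+rD_a$. Hence $a$ is finite, $m_r(z)=a$, and the infimum is attained. Finally, $m_r$ is always convex and not identically $+\infty$. □

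The next lemma is purely algebraic.

**Lemma 2.2.** *Let $C\subset C'$ and $D\subset D'$ be nonvoid convex sets with $C+D=C'+D'$. Then $C+rD=C'+rD'$ for every $r>0$.*

**Proof.** We have $C+D=C+D'$. Replacing one copy of $D$ at a time gives $C+nD=C+nD'$ for $n\in\mathbb N$. For $n>r$,

$$C+rD=(1-\tfrac rn)C+\tfrac rn(C+nD)=(1-\tfrac rn)C+\tfrac rn(C+nD')=C+rD'.$$

The same argument applied to $D'+C=D'+C'$ gives $D'+r^{-1}C=D'+r^{-1}C'$, that is, $C+rD'=C'+rD'$. □

We now enlarge the level sets in a way that does not depend on $r$. This may be seen as a primal counterpart of facial reduction [3]. The facts used about recession cones are in [14], Sections 8 and 9.

**Theorem 2.3.** *If $\dim X<\infty$ and $\varphi,\psi\in\Gamma_0(X)$, then $E(\varphi,\psi)$ is $\emptyset$ or $(0,\infty)$.*

**Proof.** After dilating $\psi$, assume that $1\in E(\varphi,\psi)$. The nonvoid sets $C_b+D_b$ are level sets of $m_1\in\Gamma_0(X)$, so they have a common recession cone $K$. Let $N$ be a linear complement of $K\cap(-K)$.

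Fix $r>0$, $a\in[-\infty,\infty)$ and $z\in M(r,a)$. For $b>a$ the sets $C_b,D_b$ are nonvoid. Put

$$C_b'=\overline{C_b+K},\qquad D_b'=\overline{D_b+K}.$$

Then $C_b'+D_b'=C_b+D_b$, and therefore both $C'_b$ and $D'_b$ have recession cone $K$. For $b>a$ and $\varepsilon>0$, consider the closed convex set

$$C_b'\cap N\cap(z+\varepsilon B_X-rD_b').$$

It is nonvoid, because $z\in\overline{C_b+rD_b}$ and $C_b',D_b'$ are invariant under translation by $K\cap(-K)$. Its recession cone is $K\cap N\cap(-K)=\{0\}$, so it is compact. These sets decrease as $b\downarrow a$ and $\varepsilon\downarrow0$, and hence have a common point. Thus

$$z\in C'+rD',\qquad\text{where } C'=\bigcap_{b>a}C_b',\quad D'=\bigcap_{b>a}D_b'.$$

Now $C_a\subset C'$, $D_a\subset D'$, and $C'+D'\subset M(1,a)\subset C_a+D_a$. In particular $C_a$ and $D_a$ are nonvoid. Lemma 2.2 gives $z\in C_a+rD_a$, which proves (2). □

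Both cases occur. Take $\varphi=0$, and either $\psi=0$ or $\psi=e^{\ell}$ with $\ell$ a nonzero linear form. This proves Theorem 1.2 (a).

## 3. Complexity of the Set of Weights in Separable Spaces

**Proposition 3.1.** *Let $X$ be separable and $\varphi,\psi\in\Gamma_0(X)$. The set*

$$P=\{(r,z,a): z\in M(r,a)\}$$

*is closed in $(0,\infty)\times X\times[-\infty,\infty)$, and $E(\varphi,\psi)$ is $\mathbf\Pi^1_2$.*

**Proof.** Let $(r_n,z_n,a_n)\in P$ converge to $(r,z,a)$, and let $b>a$. For large $n$ we have $z_n\in\overline{C_b+r_nD_b}$, that is,

$$\langle x^*,z_n\rangle\le\sigma_{C_b}(x^*)+r_n\sigma_{D_b}(x^*)\quad\text{for all }x^*\in X^*.$$

Passing to the limit gives $z\in\overline{C_b+rD_b}$. So $P$ is closed.

The set $P'=\{(r,z,a):z\in C_a+rD_a\}$ is analytic, being the projection of the closed set defined by $\varphi(z-rx)\le a$ and $\psi(x)\le a$. By Lemma 2.1, the complement of $E(\varphi,\psi)$ is the projection of the coanalytic set $P\setminus P'$. □

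To do better in quasi-reflexive spaces, we shall use a good weight close to $r$ to turn decompositions in $X^{**}$ into decompositions in $X$.

**Lemma 3.2.** *Let $U,V$ be convex subsets of a linear space, $Z$ a linear subspace, and $\rho\in[\frac23,\frac32]$. Assume that $U+(-\rho V)$ splits in $Z$, and that $\xi_1-\rho\xi_2\in Z$ for some $\xi_1,\xi_2\in U\cap V$. Then $U\cap V\cap Z\neq\emptyset$.*

**Proof.** Exchanging $U$ and $V$ replaces $\rho$ by $1/\rho$, so we may assume $\rho\le1$. Write $\xi_1-\rho\xi_2=u-\rho v$ with $u\in U\cap Z$ and $v\in V\cap Z$. Since $\rho(1+\rho)\ge1$,

$$\eta:=\frac{\xi_1+\rho v}{1+\rho}=\frac{u+\rho\xi_2}{1+\rho}\in U,\qquad \zeta:=v+\frac{\xi_1-v}{\rho(1+\rho)}\in V.$$

We have $\eta-\rho\zeta=(1-\rho)v\in Z$. Splitting a second time, $(1-\rho)v=u'-\rho v'$ with $u'\in U\cap Z$ and $v'\in V\cap Z$. Then $u'=(1-\rho)v+\rho v'$ also belongs to $V$. □

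**Theorem 3.3.** *If $X$ is separable and quasi-reflexive, then $E=E(\varphi,\psi)$ is coanalytic for all $\varphi,\psi\in\Gamma_0(X)$.*

**Proof.** Let $Q:X^{**}\to X^{**}/X$ be the quotient map. Taking weak\* closures in $X^{**}$, put

$$\widehat C_a=\bigcap_{b>a}\overline{C_b}^{\,w^*},\qquad \widehat D_a=\bigcap_{b>a}\overline{D_b}^{\,w^*},\qquad F(r,z,a)=\widehat C_a\cap(z-r\widehat D_a).$$

The weak\* closure of a convex subset of $X$ meets $X$ in its norm closure. Hence

$$\widehat C_a\cap X=C_a,\qquad \widehat D_a\cap X=D_a,\qquad (\widehat C_a+r\widehat D_a)\cap X\subset M(r,a).$$

By Lemma 2.1,

$$\widehat C_a+r\widehat D_a\ \text{ splits in } X\ \text{ whenever } r\in E. \tag{3}$$

We first show that $P''=\{(r,z,a):0\in\overline{QF(r,z,a)}\}$ is Borel. Let $(x_j)$ be dense in $X$. Then $(r,z,a)\in P''$ if and only if for each $k\in\mathbb N$ there is $j$ such that $F(r,z,a)$ meets $x_j+k^{-1}B_{X^{**}}$. The graph of $F$ is closed when $X^{**}$ carries the weak\* topology, and these balls are weak\* compact. So for fixed $j,k$ the last condition defines a closed set, and $P''$ is Borel.

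Let $G$ be the complement in $(0,\infty)$ of the projection of $P\setminus P''$. This set is coanalytic, so it suffices to prove that

$$E=\overline E\cap G.$$

The inclusion $\subset$ follows from (2). Conversely, let $r\in\overline E\cap G$ and $z\in M(r,a)$. Choose $\rho\in[\frac23,\frac32]$ with $\rho r\in E$. The set $QF(r,z,a)$ is convex, finite dimensional, and has $0$ in its closure. If $w$ is a point of its relative interior, it therefore contains $\lambda w$ for all $\lambda\in(0,1]$ ([14], Theorem 6.1). Hence there are $\xi_1,\xi_2\in F(r,z,a)$ with $Q\xi_1=\rho Q\xi_2$, that is, $\xi_1-\rho\xi_2\in X$.

Apply Lemma 3.2 with $U=\widehat C_a$, $V=z-r\widehat D_a$ and $Z=X$. Its splitting hypothesis is (3) for the weight $\rho r$. We obtain a point of $C_a\cap(z-rD_a)$. Thus (2) holds and $r\in E$. □

## 4. Gluing Convex Sets over a Sphere

This section assembles a compact family of pairs of convex sets into a single pair, without creating any new failure of splitting. We exploit the familiar flatness of the norm of $c_0$: at a nonzero point, it ignores small changes in the far coordinates.

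Let $R$ be a linear subspace with $c_{00}\subset R\subset c_0$. Put

$$Y=\mathbb R^3\times c_0,\qquad \|(y,\xi)\|^2=|y|^2+\|\xi\|_\infty^2,\qquad Y_0=\mathbb R^3\times R.$$

We call $y$ the *base* of $(y,\xi)$. Let $S$ be the Euclidean unit sphere of $\mathbb R^3$, and let $\pi_n$ be the truncation to the first $n$ coordinates of $c_0$.

Let $\Omega$ be a nonvoid compact subset of $[0,1]\times\{0,1\}^{\mathbb N}$. A *compact family* over $\Omega$ is a family $(K_\theta)_{\theta\in\Omega}$ of nonvoid convex subsets of $c_0$ whose graph is compact in $\Omega\times c_0$. Since $\Omega$ embeds in the plane, we regard it in this section as a subset of an open hemisphere of $S$.

**Lemma 4.1.** *For each compact family $(K_\theta)$ there is a compact symmetric convex set $\mathcal K\subset Y$, all of whose points have base of norm at most $1$, with the following property. The fibre $\{\xi:(\theta,\xi)\in\mathcal K\}$ is $K_\theta$ for $\theta\in\Omega$, and is a nonvoid subset of $c_{00}$ for $\theta\in S\setminus(\Omega\cup-\Omega)$.*

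**Proof.** Let $\Omega_0=\Omega\cup(-\Omega)$, and let $G_0$ be the union of the graph of the family and its opposite. For $n\ge1$ let $G_n$ be the set of points $(\theta,\pi_n\xi)$ such that

$$\theta\in S,\qquad \operatorname{dist}(\theta,\Omega_0)\ge2^{-n},\qquad (\theta',\xi)\in G_0\ \text{ for some }\theta'\text{ with }|\theta-\theta'|\le2^{2-n}.$$

Each $G_n$ is compact and symmetric. As $\pi_n\xi\to\xi$ uniformly on compact sets, the distance from points of $G_n$ to $G_0$ tends uniformly to $0$. Hence $G_\infty=\bigcup_{n\ge0}G_n$ is compact.

The fibre of $G_\infty$ over $\theta\in\Omega$ is $K_\theta$. Over $\theta\in S\setminus\Omega_0$ it is nonvoid, and only finitely many $G_n$ contribute to it, so it lies in a finite dimensional subspace of $c_{00}$.

Let $\mathcal K$ be the closed convex hull of $G_\infty$, which is compact. For $\theta\in S$, the points of $\mathcal K$ with base $\theta$ form the face on which $\langle\theta,y\rangle=1$. By the Krein–Milman theorem and Milman's converse, this face is the closed convex hull of its intersection with $G_\infty$. □

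Given two compact families $(K_\theta)$ and $(L_\theta)$ over $\Omega$, take $\mathcal K,\mathcal L$ as in Lemma 4.1 and set

$$\mathcal C=\mathcal K+B_Y,\qquad \mathcal D=\mathcal L+B_Y.$$

These are bounded closed symmetric convex neighbourhoods of $0$. Moreover $\mathcal C+r\mathcal D=\mathcal K+r\mathcal L+(1+r)B_Y$ is closed for every $r>0$.

**Lemma 4.2.** *The sum $\mathcal C+r\mathcal D$ splits in $Y_0$ if and only if $K_\theta+rL_\theta$ splits in $R$ for every $\theta\in\Omega$.*

**Proof.** Extend the notation $K_\theta,L_\theta$ to the fibres of $\mathcal K,\mathcal L$ over all $\theta\in S$. By symmetry and Lemma 4.1, splitting for all $\theta\in\Omega$ is equivalent to splitting for all $\theta\in S$.

Points of $\mathcal C$ and $\mathcal D$ have bases of norm at most $2$. The only point of $B_Y$ with base $\theta\in S$ is $(\theta,0)$. Hence, if $c\in\mathcal C$, $d\in\mathcal D$ and $c+rd$ has base $2(1+r)\theta$, then

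$$c\in\{2\theta\}\times K_\theta,\qquad d\in\{2\theta\}\times L_\theta.$$

Conversely, these two sets lie in $\mathcal C$ and $\mathcal D$ respectively. So splitting at the points whose base has norm $2(1+r)$ is equivalent to the condition on the fibres.

It remains to show that splitting always holds at a point $z\in(\mathcal C+r\mathcal D)\cap Y_0$ whose base has norm less than $2(1+r)$. Write

$$z=k+rl+(1+r)b,\qquad k\in\mathcal K,\quad l\in\mathcal L,\quad b=(y,\xi)\in B_Y.$$

We can arrange that $|y|<1$. Indeed, suppose $|y|=1$, so that $\xi=0$. Choose $k'\in\mathcal K$ and $l'\in\mathcal L$ with base $y$, and put

$$h=(h_1,h_2)=\frac{k'+rl'-k-rl}{1+r}.$$

The base of $k+rl$ has norm at most $1+r$ and differs from $(1+r)y$, so $\langle y,h_1\rangle>0$. Replacing $(k,l)$ by $(1-t)(k,l)+t(k',l')$ replaces $b$ by $b-th$. For small $t>0$,

$$\|b-th\|^2=1-2t\langle y,h_1\rangle+t^2\|h\|^2<1.$$

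Assume then that $\varepsilon=(1-|y|^2)^{1/2}>0$, and note that $\|\xi\|_\infty\le\varepsilon$. Let $\kappa$ be the $c_0$ component of $k$, and put $\delta=-(I-\pi_n)(\kappa+\xi)$. The sequences $\xi+\delta$ and $\xi-\delta/r$ agree with $\xi$ in the first $n$ coordinates. For large $n$, their other coordinates are smaller than $\varepsilon$ in absolute value. Therefore

$$c=k+(y,\xi+\delta)\in\mathcal C,\qquad d=l+(y,\xi-\delta/r)\in\mathcal D,\qquad z=c+rd.$$

The $c_0$ component of $c$ is $\pi_n(\kappa+\xi)\in c_{00}$. Thus $c\in Y_0$, and consequently $d\in Y_0$. □

We now transfer the construction to $X$.

**Theorem 4.3.** *Let $X_1$ be a closed subspace of codimension $3$ of a Banach space $X$, and let $T_1:X_1\to c_0$ be a bounded operator whose range $R$ contains $c_{00}$. Let $(K_\theta),(L_\theta)$ be compact families over $\Omega$. Then there are continuous seminorms $p,q$ on $X$, with closed unit balls $C,D$, such that*

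$$E(p,q)=E(C,D)=\{r>0:\ K_\theta+rL_\theta\text{ splits in }R\text{ for all }\theta\in\Omega\}.$$

**Proof.** Identify $X$ with $\mathbb R^3\times X_1$ and put $T(y,x)=(y,T_1x)$. The range of $T$ is $Y_0$, which is dense in $Y$. Let $C=T^{-1}\mathcal C$ and $D=T^{-1}\mathcal D$, and let $p,q$ be their gauges. Then

$$C+rD=T^{-1}\big((\mathcal C\cap Y_0)+r(\mathcal D\cap Y_0)\big),\qquad \overline{C+rD}=T^{-1}(\mathcal C+r\mathcal D). \tag{4}$$

Only the inclusion $\supset$ in the second formula needs proof. Let $Tz=c+rd$ with $c\in\mathcal C$, $d\in\mathcal D$, and let $0<\lambda<1$. The points $\lambda c$ and $\lambda d$ are interior to $\mathcal C$ and $\mathcal D$. Any $c'\in Y_0$ close enough to $\lambda c$ thus satisfies $c'\in\mathcal C$ and $(\lambda Tz-c')/r\in\mathcal D\cap Y_0$. So $\lambda z\in C+rD$, and we let $\lambda\to1$.

Formula (4) and Lemma 4.2 give $E(C,D)$. For the pair $(p,q)$ and $a>0$, the inclusion (2) says that $C+rD$ is closed. For $a=0$ both of its sides equal $\ker T$, because $\mathcal C$ and $\mathcal D$ are bounded. For $a<0$ both sides are empty. Hence $E(p,q)=E(C,D)$. □

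## 5. Level Sums with a Prescribed Set of Weights

Given $E\subset(0,\infty)$, put

$$N_E=\Big\{\frac r{1+r}:\ r>0,\ r\notin E\Big\}\subset(0,1).$$

Points of $[0,1]\times\{0,1\}^{\mathbb N}$ are written $\theta=(\tau,\omega)$. The set $\mathcal N$ of those $\omega$ with infinitely many nonzero terms is a $G_\delta$ homeomorphic to $\mathbb N^{\mathbb N}$. Recall that every analytic subset of a Polish space $W$ is the projection of a closed subset of $W\times\mathbb N^{\mathbb N}$ ([10], Section 14).

**Theorem 5.1.** *Let $X$ be any infinite dimensional Banach space and let $E\subset(0,\infty)$ be coanalytic. Then $E=E(p,q)=E(C,D)$ for some continuous seminorms $p,q$ on $X$ with closed unit balls $C,D$.*

**Proof.** Take a closed subspace $X_1$ of codimension $3$ and a biorthogonal sequence $(e_n,f_n)$ in $X_1\times X_1^*$ with $\|f_n\|=1$. Let $T_1x=(4^{-n}f_n(x))_n$. The range $R$ of $T_1$ contains $c_{00}$. The map $w(\omega)=(2^{-n}\omega_n)_n$ is continuous into $c_0$, and $w(\omega)\in R$ if and only if $\omega\notin\mathcal N$.

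The analytic set $N_E$ is the projection of a relatively closed set $H\subset[0,1]\times\mathcal N$. Let $\Omega$ be the closure of $H\cup\{(0,0)\}$ in $[0,1]\times\{0,1\}^{\mathbb N}$, so that $\Omega\cap([0,1]\times\mathcal N)=H$. Put

$$K_\theta=\{\tau w(\omega)\},\qquad L_\theta=\{-(1-\tau)w(\omega)\}.$$

The sum $K_\theta+rL_\theta$ fails to split in $R$ exactly when $\omega\in\mathcal N$ and $\tau=r(1-\tau)$. This happens for some $\theta\in\Omega$ if and only if $r/(1+r)\in N_E$. Theorem 4.3 concludes the proof. □

Together with Theorem 3.3, this proves Theorem 1.2 (b). For (c) we need infinitely many independent copies of James's triangular system [8]. The next lemma is a variant of a result of Davis and Johnson [6], and we include a proof.

**Lemma 5.2.** *Let $X$ be separable and not quasi-reflexive. There are $x_{i,n}\in X$ and $f_{i,n}\in X^*$, for $i,n\in\mathbb N$, such that:*

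(i) *$f_{i,n}(x_{j,k})$ equals $1$ if $i=j$ and $n\le k$, and equals $0$ otherwise;*

(ii) *for each $i$, the sequence $(x_{i,n})_n$ is bounded and $(f_{i,n})_n$ is weak\* null.*

**Proof.** A biorthogonal sequence in $X^{**}/X$ provides $\xi_i\in X^{**}$ and $\Phi_i\in X^{***}$ with $\Phi_i|_X=0$ and $\Phi_i(\xi_j)=\delta_{ij}$. Fix a dense sequence in $X$. Enumerate $\mathbb N^2$ so that $(i,n)$ precedes $(i,n+1)$. At stage $(i,n)$ proceed as follows, using Helly's lemma.

1. If $n=1$, subtract an element of $X$ from $\xi_i$ so that it vanishes on all the functionals already chosen. This does not change the numbers $\Phi_j(\xi_i)$. From now on $\xi_i$ is called active and is not modified again.
2. Choose $f_{i,n}$ of norm at most $\|\Phi_i\|+1$ which agrees with $\Phi_i$ on the active $\xi_j$, on the vectors $x_{j,k}$ already chosen, and on the first $n$ terms of the dense sequence.
3. Choose $x_{i,n}$ of norm at most $\|\xi_i\|+1$ which agrees with $\xi_i$ on all the functionals chosen so far, including $f_{i,n}$.

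Steps 1 and 2 ensure that $\xi_j(f_{i,n})=\delta_{ij}$ for all $i,j,n$. Hence $f_{i,n}(x_{j,k})$ is $\delta_{ij}$ if $(i,n)$ precedes or equals $(j,k)$, and is $0$ otherwise. This is (i). Assertion (ii) follows from the norm bounds and from $\Phi_i|_X=0$. □

Let $\mathrm{Seq}$ be the set of finite sequences in $\mathbb N$, including the empty sequence $\varnothing$, and let $\Lambda=\mathrm{Seq}\cup\mathbb N^{\mathbb N}$. Identifying each sequence with the set of its finite initial segments makes $\Lambda$ a compact subset of $\{0,1\}^{\mathrm{Seq}}$, in which $\mathbb N^{\mathbb N}$ has its usual topology. For $s\in\mathrm{Seq}$, the set $[s]$ of sequences extending $s$ (including $s$) is clopen. The clopen sets

$$\Lambda_{s,n}=[s]\setminus\bigcup_{k<n}[s^\frown k]$$

decrease to $\{s\}$ as $n\to\infty$. Let $\mathcal M(\Lambda)$ be the space of finite signed Borel measures on $\Lambda$, and let $\operatorname{Prob}(\Lambda)$ be the weak\* compact set of probability measures.

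**Lemma 5.3.** *Let $X_1$ be separable and not quasi-reflexive. There are a bounded operator $T_1:X_1\to c_0$, with range $R\supset c_{00}$, and a linear map $J:\mathcal M(\Lambda)\to c_0$, continuous on $\operatorname{Prob}(\Lambda)$, such that*

$$J\mu\in R\iff\mu(\{s\})=0\ \text{ for every } s\in\mathrm{Seq}. \tag{5}$$

**Proof.** Apply Lemma 5.2 in $X_1$, indexing the rows by $s\in\mathrm{Seq}$, and index the coordinates of $c_0$ by $\mathrm{Seq}\times\mathbb N$. Choose $\alpha_{s,n},\beta_s\in(0,1]$ with

$$\sum_{s,n}\alpha_{s,n}(1+\|f_{s,n}\|)<\infty,\qquad \sum_s\beta_s\sup_k\|x_{s,k}\|<\infty.$$

Define

$$T_1x=\big(\alpha_{s,n}f_{s,n}(x)\big)_{s,n},\qquad J\mu=\big(\alpha_{s,n}\beta_s\,\mu(\Lambda_{s,n})\big)_{s,n}.$$

With $x_{s,0}=0$, the vector $T_1(x_{s,k}-x_{s,k-1})$ is a nonzero multiple of the $(s,k)$-th unit vector. So $R\supset c_{00}$. On $\operatorname{Prob}(\Lambda)$ the coordinates of $J$ are continuous and bounded by $\alpha_{s,n}$, so $J$ is continuous there.

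If $J\mu=T_1x$, then $\beta_s\mu(\{s\})=\lim_nf_{s,n}(x)=0$ for each $s$. Conversely, suppose that $\mu$ vanishes at every point of $\mathrm{Seq}$. The series

$$x=\sum_s\beta_s\sum_k\mu([s^\frown k])\,x_{s,k}$$

converges absolutely, and

$$f_{s,n}(x)=\beta_s\sum_{k\ge n}\mu([s^\frown k])=\beta_s\,\mu(\Lambda_{s,n}).$$

Thus $J\mu=T_1x$. □

**Theorem 5.4.** *Let $X$ be separable and not quasi-reflexive, and let $E\subset(0,\infty)$ be $\mathbf\Pi^1_2$. Then $E=E(p,q)=E(C,D)$ for some continuous seminorms $p,q$ on $X$ with closed unit balls $C,D$.*

**Proof.** A closed subspace $X_1$ of codimension $3$ is not quasi-reflexive. Take $T_1$, $R$ and $J$ from Lemma 5.3, and let $\Omega=[0,1]\times\{0,1\}^{\mathbb N}$.

The $\mathbf\Sigma^1_2$ set $N_E$ is the projection of a coanalytic subset of $[0,1]\times\mathcal N$. We write this subset as $\Omega\setminus A$ with $A$ analytic. In turn, $A$ is the projection of a closed set $H\subset\Omega\times\mathbb N^{\mathbb N}$. Let $\widetilde H$ be the closure of $H\cup(\Omega\times\{\varnothing\})$ in $\Omega\times\Lambda$. Each fibre $\widetilde H_\theta$ is nonvoid and compact, and it meets $\mathbb N^{\mathbb N}$ if and only if $\theta\in A$.

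Let $P_\theta$ be the set of probability measures carried by $\widetilde H_\theta$. The graph of $(P_\theta)$ is compact, being the zero set of the continuous function

$$(\theta,\mu)\longmapsto\int\operatorname{dist}\big((\theta,\zeta),\widetilde H\big)\,d\mu(\zeta).$$

We therefore have two compact families

$$K_\theta=\tau JP_\theta,\qquad L_\theta=-(1-\tau)JP_\theta.$$

Fix $r>0$ and $\theta=(\tau,\omega)$. By (5), the points of $(K_\theta+rL_\theta)\cap R$ are the vectors $J(\tau\mu-r(1-\tau)\nu)$ with $\mu,\nu\in P_\theta$ and

$$\tau\mu|_{\mathrm{Seq}}=r(1-\tau)\nu|_{\mathrm{Seq}}. \tag{6}$$

Suppose first that $\theta\in A$, and pick $\zeta\in\widetilde H_\theta\cap\mathbb N^{\mathbb N}$. Moving to $\zeta$ all the mass that $\mu$ and $\nu$ place on $\mathrm{Seq}$ gives $\mu',\nu'\in P_\theta$ with $J\mu',J\nu'\in R$. By (6), this does not change the measure $\tau\mu-r(1-\tau)\nu$. So the sum splits.

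Suppose now that $\theta\notin A$. All members of $P_\theta$ are carried by $\mathrm{Seq}$, so (6) forces $\tau=r(1-\tau)$. If this equality fails, $(K_\theta+rL_\theta)\cap R$ is empty and the sum splits trivially. If it holds, then $0\in K_\theta+rL_\theta$, while $K_\theta\cap R=\emptyset$ by (5), since $\tau>0$. So the sum does not split.

Thus splitting fails for some $\theta$ if and only if $r/(1+r)\in N_E$, and Theorem 4.3 applies. □

With Proposition 3.1, this completes the proof of Theorem 1.2.

**Remark 5.5.** The level sum of two continuous seminorms is always continuous, and that of two indicator functions is always exact. Theorems 5.1 and 5.4 therefore prescribe the set of weights for exactness alone, and also for lower semicontinuity alone. Taking $E=\{1\}$ shows that, in any infinite dimensional Banach space, no condition invariant under dilation of $\psi$ can characterize either property. This covers every condition expressed through the two cones in (1).

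## 6. Some Applications

Theorems 2.3 and 5.1, applied to indicator functions, give a characterization which needs no separability.

**Corollary 6.1.** *A Banach space $X$ is finite dimensional if and only if, for all closed convex sets $C,D\subset X$, the closedness of $C+D$ implies that of $C+2D$.*

The parallel between level sum and epi-sum drawn in [19] extends to our question. Put $(\psi r)(x)=r\psi(x/r)$, and let $E_e(\varphi,\psi)$ be the set of $r>0$ for which the infimal convolution $\varphi\underset{e}{+}\psi r$ belongs to $\Gamma_0(X)$ and is exact.

**Corollary 6.2.** *On a separable Banach space $X\neq\{0\}$, the sets $E_e(\varphi,\psi)$, for $\varphi,\psi\in\Gamma_0(X)$, are exactly those listed in Theorem 1.2.*

**Proof.** The conjugate of $\varphi\underset{e}{+}\psi r$ is $\varphi^*+r\psi^*$. If $\operatorname{dom}\varphi^*\cap\operatorname{dom}\psi^*=\emptyset$, then $E_e(\varphi,\psi)=\emptyset$. Otherwise the epi-sum is proper for every $r$, and it is l.s.c. and exact if and only if $\operatorname{epi}\varphi+r\operatorname{epi}\psi$ is closed. The restrictions then follow from Theorem 1.2 in $X\times\mathbb R$, which belongs to the same case as $X$.

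Conversely, indicator functions realize all the sets in (b) and (c). The two pairs given after Theorem 2.3 realize those in (a). □

Support functions give a dual statement about the subdifferential sum rule.

**Corollary 6.3.** *Let $X$ be an infinite dimensional reflexive Banach space and let $E\subset(0,\infty)$ be coanalytic. There are sublinear $f,g\in\Gamma_0(X)$ such that, for $r>0$,*

$$r\in E\iff\partial(f+rg)=\partial f+r\,\partial g\iff\partial f+r\,\partial g\ \text{ is maximal monotone}.$$

**Proof.** Take $C,D\subset X^*$ from Theorem 5.1, and let $f=\sigma_C$, $g=\sigma_D$. At the origin, the sum rule reads $\overline{C+rD}=C+rD$, so it implies $r\in E$.

Conversely, let $r\in E$ and $x^*\in\partial(f+rg)(x)$. Then $x^*=c+rd$ with $c\in C$, $d\in D$, and $\langle x^*,x\rangle=f(x)+rg(x)$. This forces $\langle c,x\rangle=f(x)$ and $\langle d,x\rangle=g(x)$, that is, $c\in\partial f(x)$ and $d\in\partial g(x)$.

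The second equivalence holds because $\partial(f+rg)$ is a maximal monotone extension of $\partial f+r\,\partial g$ ([15]). □

We finally return to the problems $(\mathcal P_{r,z})$, for two continuous seminorms.

**Corollary 6.4.** *Let $X$ be a separable Banach space. Consider the assertion: for all continuous seminorms $\varphi,\psi$ on $X$, the set of $r>0$ such that $(\mathcal P_{r,z})$ is solvable for every $z$ is Lebesgue measurable. This assertion is true if $X$ is quasi-reflexive. Otherwise it is equivalent to the measurability of all $\mathbf\Pi^1_2$ sets of reals. In particular, for $X=c_0$ or $X=\ell_1$ it is independent of ZFC, provided ZFC is consistent.*

**Proof.** By Remark 5.5 the set in question is $E(\varphi,\psi)$. Coanalytic sets are measurable ([10], Theorem 21.10), so the first two claims follow from Theorem 1.2. By Gödel's theorem there is a nonmeasurable $\mathbf\Pi^1_2$ set under $V=L$. Under Martin's axiom and the negation of the continuum hypothesis, all $\mathbf\Pi^1_2$ sets are measurable ([12]). □
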